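# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE ZHANG–TIAN ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the Zhang–Tian convergence theorem for locally Lipschitz functions that are strictly differentiable almost everywhere. The search grid is taken on both sides of the current point. This correction is needed, since with the one-sided index range originally printed the algorithm can jam at a nonstationary point of $|x|$.

## §1. Introduction

Descent methods for Lipschitz functions, such as those of Goldstein [6], Mifflin [11], and Polak, Mayne and Wardi [12], move against the shortest vector in a convex hull of nearby generalized gradients. The implementable versions enlarge this hull whenever the direction fails, usually by a line search that needs semismoothness. Zhang and Tian [13] used a grid search instead, and assumed only strict differentiability at almost all points of differentiability. Their theorem says that a point at which the algorithm jams, and any accumulation point of the iterates, is stationary. Their proof rests on four lemmas: semicontinuity of the shortest vector, a local lower bound for an auxiliary radius function, a quadratic contraction estimate, and a mean value argument producing an open set of useful points.

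We know of no other proof of this theorem. Later analyses of related methods use random sampling [4], need a form of semismoothness [5, 9], or assume that the search terminates [10]. They too control the enlargement of the hull by a contraction estimate; see [4, Lemma 2.2], [9, Theorem 4.2] and [10, Lemma 3.30].

In this paper we prove the theorem from two lemmas of a few lines each. The contraction estimate is replaced by the observation that the added vectors stay a fixed distance apart. The open set is replaced by one integration. Both assertions of the theorem then follow from a single limit, with no auxiliary radius function, no continuity theory for the smeared gradient, and no nonsmooth mean value theorem. The hypotheses on $f$ and the conclusions are those of [13]. One index range in the printed algorithm must be corrected (§3), because the first assertion is otherwise false (§4).

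The individual devices are known. Finiteness by separation is the classical argument for cutting planes [7], and it is applied to the trial points of a bundle method in [3, Appendix D]; we apply it to the generalized gradients. Integration along almost every line is used in [2, Theorem 2.5.1] and [4, Lemma 2.3]. Lemma 1 is a form of the fact that, for the functions considered here, a dense selection determines the generalized gradient [1]. The final limit is of the kind used in [8] and [9, Theorem 5.1].

Throughout, $f:R^n\to R$ is locally Lipschitz, $B(x,r)$ is a closed Euclidean ball, and $\mathrm{Nr}(Y)$ is the shortest vector of a nonempty compact convex set $Y$.

**Definition 1.1.** The generalized gradient $\partial f(x)$ is the convex hull of all limits of sequences $\nabla f(y_k)$ with $y_k\to x$. For $\varepsilon>0$ we write
$$\partial_\varepsilon f(x)=\mathrm{co}\bigcup_{y\in B(x,\varepsilon)}\partial f(y).$$

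**Definition 1.2.** The function $f$ is strictly differentiable at $z$ if $\nabla f(z)$ exists and
$$f(y)-f(y')-\langle\nabla f(z),y-y'\rangle=o(\|y-y'\|)\quad\text{as } y,y'\to z.$$
We say that $f$ satisfies (S) if it is strictly differentiable at almost all of its points of differentiability. By Rademacher's theorem, it is then strictly differentiable almost everywhere.

We need only the following basic facts about $\partial f$ [2, §§2.1, 2.2, 2.5].

**Proposition.**

1. Each $\partial f(x)$ is nonempty, compact and convex, and $\partial f$ is bounded on bounded sets.
2. For every $x$ and $m>0$ there is an $r>0$ such that $\partial f(y)\subset\partial f(x)+B(0,m)$ for all $y\in B(x,r)$.
3. If $f$ is strictly differentiable at $z$, then $\partial f(z)=\{\nabla f(z)\}$.

## §2. Two Lemmas

The first lemma will stop the refinement of the grid, and the second the enlargement of the hull.

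**Lemma 1.** *Let $f$ satisfy* (S), *and let $x\in R^n$, $\eta\ne0$, $t>0$, $\gamma\in R$. Suppose that each $z\in B(x,t\|\eta\|)$ is the limit of points $y_k$ for which some $g_k\in\partial f(y_k)$ satisfies $\langle g_k,\eta\rangle\le\gamma$. Then*
$$f(x+t\eta)-f(x)\le\gamma t.$$

*Proof.* If $f$ is strictly differentiable at $z$, then $g_k\to\nabla f(z)$ by parts 2 and 3 of the Proposition. So, outside a null set $Z$, the gradient exists and $\langle\nabla f,\eta\rangle\le\gamma$ on the ball. By Fubini's theorem, for almost every $u$ the line $u+R\eta$ meets $Z$ in a set of length zero. Let $0<\tau<t$, and take such a $u$ with $\|u-x\|\le(t-\tau)\|\eta\|$. The segment from $u$ to $u+\tau\eta$ lies in the ball and $f$ is Lipschitz on it, so
$$f(u+\tau\eta)-f(u)=\int_0^\tau\langle\nabla f(u+\sigma\eta),\eta\rangle\,d\sigma\le\gamma\tau .$$
Let $u\to x$, and then $\tau\to t$. ∎

**Lemma 2.** *Let $\varepsilon>0$ and $\bar\alpha<1$. Let $g_1,g_2,\dots$ be a bounded sequence in $R^n$, and let $Y_1,Y_2,\dots$ be nonempty compact convex sets with $g_r\in Y_s$ whenever $r<s$. Suppose that, for each $s$, the vector $\eta_s=-\mathrm{Nr}(Y_s)$ satisfies*
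$$\|\eta_s\|\ge\varepsilon,\qquad\langle g_s,\eta_s\rangle\ge-\bar\alpha\|\eta_s\|^2 .$$
*Then the sequence has only finitely many terms.*

*Proof.* Since $-\eta_s$ is the projection of $0$ onto $Y_s$, we have $\langle y,\eta_s\rangle\le-\|\eta_s\|^2$ for all $y\in Y_s$. Hence, for $r<s$,
$$\|g_s-g_r\|\,\|\eta_s\|\ge\langle g_s-g_r,\eta_s\rangle\ge(1-\bar\alpha)\|\eta_s\|^2 .$$
Any two terms are therefore at least $(1-\bar\alpha)\varepsilon$ apart, and a bounded set contains only finitely many such points. ∎

## §3. The Algorithm and the Convergence Theorem

We restate the algorithm of [13] with its original step numbers. All choices left open are arbitrary, and $e_1,\dots,e_n$ is the standard basis.

**Algorithm.**

Parameters: $\varepsilon_0>0$, $0<\alpha<\bar\alpha<1$, $\beta,\nu\in(0,1)$, and positive integers $s,N$.

Step 0: Take $x_0\in R^n$ and $i=0$.

Step 1: Put $\varepsilon=\varepsilon_0$.

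Step 2: Let $Y_s$ be the convex hull of $s$ elements of $\partial_\varepsilon f(x_i)$.

Step 3: Put $\eta_s=-\mathrm{Nr}(Y_s)$.

Step 4: If $\|\eta_s\|<\varepsilon$, replace $\varepsilon$ by $\nu\varepsilon$ and return to step 2. Otherwise take $t\in\{\beta,\beta^2,\dots\}$ with $\beta\varepsilon\le t\|\eta_s\|\le\varepsilon$. (The largest power satisfying the upper bound will do.)

Step 5: If
$$f(x_i+t\eta_s)-f(x_i)\le-\alpha t\|\eta_s\|^2,\tag{3.1}$$
let $t_i$ be the largest of $\beta,\beta^2,\dots$ that satisfies (3.1) in place of $t$. Put $x_{i+1}=x_i+t_i\eta_s$, increase $i$ by one, and return to step 1.

Step 6: Put $\rho=t\|\eta_s\|$ and $\delta=\rho/(2N)$.

Step 7: For each $j\in\{-N,\dots,N\}^n$, pick $y^j\in B\big(x_i+\delta\sum_l(2j_l-1)e_l,\ \delta\big)$.

Step 8: For each $j$, pick $g^j\in\partial f(y^j)$.

Step 9: If some $g^j$ satisfies
$$\langle g^j,\eta_s\rangle\ge-\bar\alpha\|\eta_s\|^2,\tag{3.2}$$
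call it $g_s$, put $Y_{s+1}=\mathrm{co}(Y_s\cup\{g_s\})$, increase $s$ by one, and return to step 3. Otherwise double $N$ and return to step 6.

**Remark 1.** In [13] the range in step 7 is printed as $j_l=0,\dots,N$. That grid fills only one orthant in the limit, whereas the proof in [13] needs it to reach every small ball in the search region. We have changed the lower limit to $-N$, and this is the only change to the method. Put $c=2\sqrt n$. The grid has two properties.

(a) With either range, $\|y^j-x_i\|\le\sqrt n(2N+1)\delta+\delta\le c\rho\le c\varepsilon$. Hence $Y_s\subset\partial_{c\varepsilon}f(x_i)$ at every visit to step 3.

(b) With the corrected range, each $z\in B(x_i,\rho)$ is within $(\sqrt n+1)\delta$ of some $y^j$. Indeed, each coordinate of $z-x_i$ lies in $[-2N\delta,2N\delta]$, and so is within $\delta$ of one of the numbers $(2j_l-1)\delta$.

**Theorem.** *Let $f$ be locally Lipschitz and satisfy* (S), *and run the algorithm with step 7 as above.*

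(1) *If the algorithm jams, that is, it cycles for ever in its inner loops at a last iterate $\hat x$, then $0\in\partial f(\hat x)$.*

(2) *If it produces infinitely many iterates and $\hat x$ is any of their accumulation points, then $0\in\partial f(\hat x)$.*

*Proof.* A *stage* is the part of the run from one visit to step 2 until the next. It works with one pair $(x_i,\varepsilon)$, and it can end only by a *reduction* in step 4 or a *move* in step 5.

(i) *Every stage ends.* Suppose that the loop 6–9 runs for ever. Then $x_i,t,\eta_s$ are fixed, $\delta\to0$, and every $g^j$ violates (3.2), so that $\langle g^j,\eta_s\rangle\le-\alpha\|\eta_s\|^2$. By (b), Lemma 1 applies with $\gamma=-\alpha\|\eta_s\|^2$ and gives (3.1). This is impossible, since step 6 is entered only when (3.1) fails.

The loop 3–9 is also finite, by Lemma 2. Indeed, the vectors $g_s$ added during the stage are bounded by (a), they satisfy (3.2), and step 4 ensures $\|\eta_s\|\ge\varepsilon$.

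(ii) *Reductions occur at pairs $(x_i,\varepsilon)$ arbitrarily close to $(\hat x,0)$.* In case (1), every stage at the last iterate ends by a reduction, so there is one at $(\hat x,\varepsilon_0\nu^k)$ for each $k\geq 0$.

In case (2), let $\bar\varepsilon_i$ be the value of $\varepsilon$ at the move from $x_i$. Since $t_i\ge t$, steps 4 and 5 give
$$f(x_i)-f(x_{i+1})\ge\alpha\,(t\|\eta_s\|)\,\|\eta_s\|\ge\alpha\beta\bar\varepsilon_i^{\,2}.$$
The decreasing sequence $f(x_i)$ has a subsequence tending to $f(\hat x)$. It therefore converges, and $\bar\varepsilon_i\to0$. For all large $i$ we thus have $\bar\varepsilon_i<\varepsilon_0$, so a reduction took place at $(x_i,\bar\varepsilon_i/\nu)$. These pairs accumulate at $(\hat x,0)$.

(iii) *The point $\hat x$ is stationary.* Given $m>0$, take $r$ from part 2 of the Proposition at $\hat x$. By (ii), there is a reduction with $\varepsilon<m$ and $\|x_i-\hat x\|+c\varepsilon\le r$. The set $\partial f(\hat x)+B(0,m)$ is convex, so at this reduction (a) gives
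$$-\eta_s\in\partial_{c\varepsilon}f(x_i)\subset\partial f(\hat x)+B(0,m),\qquad\|\eta_s\|<\varepsilon<m .$$
Hence $\mathrm{dist}(0,\partial f(\hat x))<2m$. As $m$ is arbitrary and $\partial f(\hat x)$ is closed, $0\in\partial f(\hat x)$. ∎

**Remark 2.** Condition (S) and property (b) were used only to stop the loop 6–9. So, with the range printed in [13] and for any locally Lipschitz $f$, assertion (2) holds, and assertion (1) holds unless the run stays in the loop 6–9 for ever.

## §4. Examples

Two examples show that the exception in Remark 2 does occur if either (b) or (S) is given up. In both, $n=1$, $\varepsilon_0=3/4$, $\beta=1/2$, and initially $s=1$, $N=4$. The parameters $\alpha,\bar\alpha,\nu$ are arbitrary. When $\|\eta_1\|=1$, step 4 gives $t=1/2$.

**Example 1.** Use the printed range $j=0,\dots,N$, with $f(x)=|x|$, $x_0=1/4$ and $Y_1=\{1\}$. Then $\eta_1=-1$, and (3.1) fails because $f(-1/4)=f(1/4)$. Every sample point satisfies
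$$y^j\ge x_0-2\delta=\frac14-\frac1{2N}>0 .$$
Thus $g^j=1$, and (3.2) fails for every $N\geq4$. The algorithm jams at $x_0$, although $\partial f(x_0)=\{1\}$. So assertion (1) is false for the printed range, even for convex $f$.

**Example 2.** Use the corrected range. Let $K\subset[1/4,1/2]$ be closed and nowhere dense, with Lebesgue measure $|K|>0$, and put
$$f(x)=-x+\frac{|K\cap(-\infty,x]|}{2|K|}.$$
This function is Lipschitz, and $f'=-1$ on the open dense complement of $K$. Hence $-1\in\partial f(y)$ for every $y$. Start at $x_0=0$ and choose $-1$ in steps 2 and 8. Then $\eta_1=1$, (3.1) fails because $f(1/2)=f(0)$, and (3.2) never holds. The algorithm jams at $0$, although $\partial f(0)=\{-1\}$. So (S) cannot be replaced by strict differentiability on an open dense set.
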